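# Uniform Rerandomization in Polynomial Time: Pair-Switching Down to Its Freezing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerandomization draws a treatment assignment uniformly from those with Mahalanobis distance at most $a$. At stringent thresholds, rejection sampling takes time exponential in the number of covariates, while pair-switching is fast but need not be uniform. We consider $n$ units in two equal arms with $p\le n/\operatorname{polylog}n$ Gaussian covariates. We prove that an annealed pair-switching sampler is uniform up to vanishing total variation error, after $O(n^2p\log^2n)$ expected steps, whenever $a\ge(1+\varepsilon)a_*$, where

$$a_*=\frac{p^2}{2n\log(n/p)}.$$

Near this threshold, the acceptance probability of classical rerandomization is $(p/n)^{(1/2+o(1))p}$. For $p\gg\log n$, the value $a_*$ is exactly where pair-switching freezes: below it, a typical acceptable assignment traps the chain for $e^{\Omega(p)}$ steps. Between $a_*$ and $4a_*$ the sampler succeeds although the mixing time of its chain is $e^{\Omega(p)}$.

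## 1 Introduction

A randomized experiment can leave its covariates badly imbalanced by chance. Rerandomization (Morgan and Rubin, 2012) guards against this by discarding assignments whose Mahalanobis distance exceeds a threshold. Its inferential theory (Li, Ding and Rubin, 2018; Wang and Li, 2022) favors small thresholds and assumes that the assignment is uniform on the acceptable set. Rejection sampling delivers uniformity, but cannot reach small thresholds when there are many covariates.

Search heuristics find balanced assignments quickly (Krieger, Azriel and Kapelner, 2019; Zhu and Liu, 2023; Lu et al., 2024), without guaranteeing uniformity. Lu, Zhang and Zhu (2026) proposed to recover it by running a pair-switching Metropolis chain with target proportional to $M^{-1/T}$ and then cancelling that weight by rejection. Their guarantee depends on a spectral gap, which they do not bound. For their practical algorithm, PSRSRR, they conjecture an "implicit burn-in" that brings the chain to stationarity before it stops. This leaves open the thresholds at which pair-switching can be both fast and uniform.

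We answer this question for Gaussian covariates, the model used in their simulations. Theorem 3.3 gives an asymptotically uniform polynomial-time sampler for $a\ge(1+\varepsilon)a_*$, with $p$ ranging from $1$ to almost $n$. Theorem 4.1 and Corollary 4.2 show that the dynamics freezes at $a_*$, including the constant. They also show that a spectral gap bound could not have reached this threshold. For comparison, the Gram–Schmidt walk (Harshaw et al., 2024) and the Ising design of Guo, Spielman and Zhang (2026) guarantee distances of order $p^2/n$ in this model. That is larger than $a_*$ by a factor of order $\log(n/p)$, and neither design is uniform on the acceptable set.

Section 2 fixes notation. Section 3 develops the sampler, Section 4 establishes the limits of pair-switching, and Section 5 discusses what remains open. Proofs are in Appendix A and further related work is in Appendix B.

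## 2 Preliminaries

### 2.1 Rerandomization Using the Mahalanobis Distance

Let $n$ be even, and code assignments as elements of $\mathcal W=\{w\in\{\pm1\}^n:\sum_iw_i=0\}$. Let $X\in\mathbb R^{n\times p}$ hold the covariates. Let $V$ be the span of its centered columns and $P_V$ the orthogonal projection onto $V$. The Mahalanobis distance is

$$M(w)=\frac n4(\bar X_t-\bar X_c)^\top S_{XX}^{-1}(\bar X_t-\bar X_c)=\frac{n-1}{n}|P_Vw|^2,$$

where $S_{XX}$ is the sample covariance matrix. Our target is $\mathrm{Unif}(\mathcal W_a)$, with $\mathcal W_a=\{w\in\mathcal W:M(w)\le a\}$. A *switch* exchanges the arms of one treated unit and one control unit.

### 2.2 Gaussian Covariates and the Planted Law

The rows of $X$ are independent Gaussian vectors with a common unknown mean and a common unknown nonsingular covariance. Hence $V$ is a uniformly random $p$-dimensional subspace of $\mathbf 1^\perp$. Put

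$$L=\log(n/p),\qquad \sigma_*^2=\frac{p}{2L},\qquad a_*=\frac{p\sigma_*^2}{n},\qquad p_a=\frac{\mathbb E|\mathcal W_a|}{|\mathcal W|}.$$

Let $Z$ be an $n\times p$ standard Gaussian matrix with rows $Z_i$, and let $w\sim\mathrm{Unif}(\mathcal W)$ be independent of it. We call this the *null law*, and call $S=Z^\top w$ the *imbalance*. For $0<\sigma^2\le n$, the *planted law* $\nu_\sigma$ of $(Z,w)$ has density

$$(n/\sigma^2)^{p/2}e^{-\beta|S|^2/2},\qquad \beta=\sigma^{-2}-n^{-1},$$

relative to the null law. Under $\nu_\sigma$, the assignment $w$ is uniform and $S\sim N(0,\sigma^2I_p)$. Given $w$, the projection of $Z$ onto $w^\perp$ is standard Gaussian and independent of $S$.

Compute $V$ and $M$ from $Z$, and let $E$ be its within-arm scatter matrix. Hotelling's identity gives, with independent chi-squared variables,

$$\frac{M}{n-1-M}=\frac{S^\top E^{-1}S}{n}\ \sim\ \frac{\sigma^2}{n}\cdot\frac{\chi^2_p}{\chi^2_{n-1-p}}.\tag{1}$$

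Given $w$, the law of $V$ is invariant under orthogonal maps fixing $\mathbf 1$ and $w$. These maps act transitively on subspaces with a given value of $M$. Taking the ratio of the densities in (1) therefore shows that the $(V,w)$-marginal of $\nu_\sigma$ has density, relative to the null law, proportional to

$$\psi_\sigma(M)=\Big\{1+\Big(\frac n{\sigma^2}-1\Big)\frac{M}{n-1}\Big\}^{-(n-1)/2}.\tag{2}$$

## 3 Method

Throughout this section, $\varepsilon>0$ is fixed, $n\to\infty$, and

$$1\le p\le n/(\log n)^{20/\delta},\qquad \delta=\min\{1/10,\ \varepsilon/(6+3\varepsilon)\}.\tag{3}$$

### 3.1 The Annealed Pair-Switching Markov Chain

Let $Q_\sigma$ be the following kernel. With probability $1/2$ it stays put. Otherwise it proposes a uniformly random switch $w\to w'$ and accepts it with probability

$$\min\{1,e^{-\beta(|Z^\top w'|^2-|Z^\top w|^2)/2}\}.$$

The kernel leaves $Z$ fixed and is reversible for $\nu_\sigma$. Set $N=\lceil n^2\log n\rceil$. Our first theorem says that $N$ steps erase the influence of the initial imbalance.

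**Theorem 3.1.** *Let $(1+\varepsilon/2)\sigma_*^2\le\sigma^2\le n$. Let $\phi(Z,w)\in[0,1]$ be invariant under permutations of the units, and put $\Phi=Q_\sigma^N\phi-\mathbb E_{\nu_\sigma}[\phi\mid Z]$. For all large $n$, uniformly in $\sigma$ and $\phi$,*

$$\mathbb E_{\nu_\sigma}\big[\mathbb E_{\nu_\sigma}[\Phi\mid S]^2\big]\le \frac1{p\log^8n}.$$

This is much weaker than mixing. It suffices for annealing because the density ratio of two planted laws depends only on $S$.

> **Algorithm 1: Annealed Pair-Switching.** Input: $Z$ and $\sigma^2\le n$.
>
> 1. Draw $w\sim\mathrm{Unif}(\mathcal W)$ and set $s^2=n$.
> 2. While $s^2>\sigma^2$, replace $s^2$ by $\max\{\sigma^2,\ s^2/(1+\frac1{2\sqrt p})\}$ and run $N$ steps of $Q_s$.
> 3. Output $w$.

**Theorem 3.2.** *Let $Z$ be standard Gaussian and let $\sigma$ be as in Theorem 3.1. The joint law of $Z$ and the output of Algorithm 1 is within total variation distance $O(\log^{-3}n)$ of $\nu_\sigma$.*

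### 3.2 Rejection Sampling

Following Lu, Zhang and Zhu (2026), we cancel the weight (2) by rejection. This step may accept with probability of order $p^{-1/2}$, so it could magnify the annealing error. We prevent this by annealing on slightly perturbed covariates. For $a\le p$, define

$$\sigma_a^2=\frac{na(n-1-p)}{p(n-1-a)},\qquad \eta=\frac{\sigma_a^2}{n\log n},\qquad p_{\rm acc}(M)=\mathbb 1\{M\le a\}\frac{\psi_{\sigma_a}(a)}{\psi_{\sigma_a}(M)}.$$

> **Algorithm 2: Rejection Sampling of Annealed Pair-Switching.** Input: $X$ and $a$. Repeat the following round, with fresh randomness, until it produces an output.
>
> 1. Draw a uniform orthonormal basis $O\in\mathbb R^{n\times p}$ of $V$. Draw standard Gaussian $G_1\in\mathbb R^{(n-1)\times p}$, $G_2\in\mathbb R^{n\times p}$ and $g\in\mathbb R^p$.
> 2. Set $Z=O(G_1^\top G_1)^{1/2}+\mathbf 1g^\top/\sqrt n$ and $Z'=\sqrt{1-\eta}\,Z+\sqrt\eta\,G_2$.
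> 3. Obtain $w$ from Algorithm 1 with inputs $Z'$ and $\sigma^2=(\sigma_a^2-\eta n)/(1-\eta)$.
> 4. Output $w$ with probability $p_{\rm acc}(M(w))$, where $M$ is computed from $X$.

**Theorem 3.3 (Main theorem).** *Assume (3) and $(1+\varepsilon)a_*\le a\le p$. With probability $1-o(1)$ over $X$, the set $\mathcal W_a$ is nonempty, Algorithm 2 uses $O(n^2p\log^2n)$ chain steps in expectation, and its output satisfies*

$$d_{TV}\big(\operatorname{Law}(w\mid X),\ \mathrm{Unif}(\mathcal W_a)\big)=o(1).$$

A chain step costs $O(p)$ arithmetic operations. For $a>p$, classical rerandomization already accepts with probability bounded away from zero.

By Theorem 3.3, every test and confidence interval has the same asymptotic level, power and coverage under Algorithm 2 as under classical rerandomization. This holds for arbitrary potential outcomes.

## 4 Sharpness of the Threshold

### 4.1 Freezing

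Let $d$ denote Hamming distance.

**Theorem 4.1.** *Suppose that $p/\log n\to\infty$ and $p\log n=o(n)$. Fix $\theta>0$.*

*(i) Let $\theta<1$ and $a=\theta a_*$. There are $c>0$ and an even integer $j=O(p/L)$ such that, with probability $1-o(1)$ over $X$ and $w\sim\mathrm{Unif}(\mathcal W_a)$,*

$$\sum_{w':\,d(w,w')=j}\Big(\frac{M(w)}{M(w')}\Big)^{p/4}\le e^{-cp},\qquad \min_{w':\,d(w,w')\le j}M(w')\ge(1-o(1))a.\tag{4}$$

*Consequently, no sequence of switches inside $\mathcal W_a$ leads from $w$ to distance $j$. The pair-switching Metropolis chain with target $M^{-1/T}$, for any $T\le4/p$, stays within distance $j$ of its starting point $w$ for $e^{cp/2}$ steps with probability $1-o(1)$.*

*(ii) Let $\theta<4$ and $\sigma^2=\theta\sigma_*^2$. With probability $1-o(1)$ over standard Gaussian $Z$, the mixing time of $Q_\sigma$ is $e^{\Omega(p)}$.*

Part (i) covers the temperature $T=1.8/p$ recommended by Lu, Zhang and Zhu. Part (ii) shows that for $a=\theta a_*$ with $1<\theta<4$, Algorithm 2 succeeds while running a slowly mixing chain. The next corollary displays both sides of the transition in a single quantity.

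**Corollary 4.2.** *Suppose that $p/\log n\to\infty$ and $L/\log\log n\to\infty$. Start $Q_\sigma$ from $\nu_\sigma$, with $\sigma^2=\theta\sigma_*^2$. Let $\chi(t)$ be the probability that the first coordinate of $S$ has different signs at times $0$ and $t$. If $\theta>1$, then $\chi(N)\to1/2$. If $\theta<1$, there is $c>0$ such that $\chi(t)\le1/4$ for all $t\le e^{cp}$ and all large $n$.*

### 4.2 Early Stopping

PSRSRR starts from complete randomization. After each accepted switch that lands in $\mathcal W_a$, it stops with probability $(M/a)^{1/T}$. This rule cannot replace the annealing schedule.

**Proposition 4.3.** *Fix $p$ and $T$, and let $a\to0$ with $na/\log n\to\infty$. The total variation distance between the output of PSRSRR and $\mathrm{Unif}(\mathcal W_a)$ tends to $1$ in probability.*

## 5 Conclusion and Discussion

With Gaussian covariates, pair-switching can produce an asymptotically uniform acceptable assignment in polynomial time all the way down to its freezing threshold. The chain only has to forget its imbalance, which it can do long before it mixes.

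The results have three limitations. First, the proof uses Gaussian covariates and equal arms. Second, the guarantees are asymptotic, and we have neither optimized the constants nor tested the algorithm numerically. Third, Theorem 4.1 concerns pair-switching dynamics and is not a lower bound for all algorithms. It also does not exclude finding atypical acceptable assignments. For small $p$, nonlocal methods find far smaller imbalances (Turner, Meka and Rigollet, 2020). We leave open whether any efficient algorithm samples uniformly below $a_*$ when $p$ is a power of $n$.

## A Technical Proofs

Write $\ell=\log n$. Constants $c,C$ may depend on $\varepsilon$ or $\theta$, and $n$ is large. Norms of random variables are $L^2$ norms unless marked otherwise. A quantity is *negligible* if it is smaller than every fixed power of $1/n$.

We use three standard facts. See Janson (1997) for the first two.

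- **(G1)** A polynomial $f$ of degree at most two in Gaussian variables satisfies $\mathbb P(|f|>t\|f\|)\le Ce^{-ct}$. This is negligible for $t=\ell^2$.
- **(G2)** Standard Gaussian vectors $x,x'$ with coordinatewise correlation $\rho$ have maximal correlation $|\rho|$. If $\rho^2\le1/3$, then $\|\mathbb E[f(x')\mid x]\|_4\le\|f\|_2$.
- **(G3)** Under every $\nu_\sigma$, outside a negligible event, $\|Z\|_{\rm op}^2\le9n$ and $\max_i|Z_i|^2\le p\ell^2$.

Lemmas are stated where they are needed and proved in Section A.5.

### A.1 Proof of Theorem 3.1

All expectations are under $\nu_\sigma$. The function $\Phi$ is symmetric in the units. Since $Q_\sigma$ has spectrum in $[0,1]$,

$$|\Phi|\le1,\qquad \mathbb E[\Phi\mid Z]=0,\qquad \langle\Phi,(I-Q_\sigma)\Phi\rangle\le\max_{0\le x\le1}(1-x)x^{2N}\le n^{-2}.\tag{5}$$

**Step 1: Large $\sigma$.** Write $w^i$ for $w$ with its $i$th sign reversed.

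**Lemma A.1.** *Let $\pi(w)\propto\exp(-\frac12|\sum_iw_iu_i|^2)$ on $\mathcal W$, where the vectors $u_i$ satisfy $\max_i\sum_j\langle u_i,u_j\rangle^2\le1/100$. Draw $w\sim\pi$ and a uniformly random treated unit $I$. Then every function $f$ satisfies $\operatorname{Var}f(w)\le\frac n2\,\mathbb E\operatorname{Var}(f(w)\mid w^I)$.*

Suppose $\sigma^2\ge\ell^2\sqrt{np}$. By (G3), the lemma applies to $u_i=\sqrt\beta Z_i$ outside a negligible event. The chain that resamples $w$ given $w^I$ then has spectral gap at least $2/n$. It moves to a neighbor $w'$ with probability at most

$$\tfrac2n\min\{1,\pi(w')/\pi(w)\}=nQ_\sigma(w,w').$$

So $Q_\sigma$ has gap at least $2/n^2$, and $\|\Phi\|^2\le2n^{-4}$. This proves the theorem in this range.

From now on $\sigma^2\le\ell^2\sqrt{np}$. Put

$$K=\exp\Big(\frac p{2\sigma^2}+\delta L\Big),\qquad \omega=(p/n)^\delta\le\ell^{-20}.$$

We have $p/(2\sigma^2)\le(1-3\delta)L$, and $\sigma^2e^{p/(2\sigma^2)}$ is largest at an endpoint of the range of $\sigma$. Therefore

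$$K\le\omega n/p,\qquad (1+\sigma^2)K\le\omega n.\tag{6}$$

**Step 2: Revealing the units.** Let $Y_i=w_iZ_i$ and $\xi_i=(w_i,Y_i)$. Then $S=\sum_iY_i$, and moving unit $i$ to the other arm replaces $\xi_i$ by $-\xi_i$. The array $(Y_i)$ is independent of $w$, with density proportional to $\exp(-\frac12\sum_i|Y_i|^2-\frac\beta2|S|^2)$.

Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_k$, and define

$$\Phi_k=\mathbb E[\Phi\mid S,\mathcal F_k],\quad \Theta_k=\mathbb E[\Phi\mid\mathcal F_k],\quad v_k=\|\Phi_k\|^2,\quad t_k=\|\Theta_k\|^2,\quad s_k=v_k-t_k.$$

Our goal is to bound $s_0$. For $0\le k\le n/4$, define the following functions, suppressing their dependence on $\mathcal F_k$:

$$\begin{gathered}A(S)=\Phi_k-\Theta_k,\qquad B(S,\xi_{k+1})=\Phi_{k+1}-\Phi_k,\qquad D(\xi_{k+1})=\Theta_{k+1}-\Theta_k,\\ U=B-D,\qquad R=\Phi_{k+2}-\Phi_k-B(S,\xi_{k+1})-B(S,\xi_{k+2}).\end{gathered}$$

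Also put $f_k=\|D(\xi_{k+1})-D(-\xi_{k+1})\|^2$. With $\Delta$ denoting the forward difference in $k$, we have $\|A\|^2=s_k$, $\|B\|^2=\Delta v_k$ and $\|D\|^2=\Delta t_k$.

**Lemma A.2.** *We have*

$$\|U\|^2\le\Delta s_k+\frac{4\sigma}n\sqrt{s_k\Delta t_k},\qquad \|R\|^2\le\Delta^2v_k+\frac4n\Delta v_k.$$

*Moreover, $t_k\le nf_k$ up to a negligible error.*

**Lemma A.3.** *If $p\ge\ell^{20}$, then*

$$\frac{s_k}{\sigma^2}+f_k\le C\big\{K\|U\|^2+K^2(\|R\|^2+n^{-2})+\ell^{-6}\Delta t_k\big\}.$$

*If $p<\ell^{20}$, then*

$$s_k\le C(1+\sigma^2)\{K\Delta v_k+K^2(\|R\|^2+n^{-2})\}+\ell^{-30}.$$

**Step 3: Summing over $k$.** Let $\lambda=\ell^2/n$ and $\lambda'=\lambda/(1-\lambda)$. For a bounded sequence $x$, put $\bar x=\sum_{0\le k\le n/4}\lambda(1-\lambda)^kx_k$. Summation by parts gives $\overline{\Delta x}=\lambda'(\bar x-x_0)$ up to a negligible error. Hence, up to negligible errors,

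$$\overline{\Delta t}\le\lambda'\bar t,\qquad \overline{\Delta v}\le\lambda',\qquad \overline{\Delta^2v}\le\lambda'^2.$$

Suppose $p\ge\ell^{20}$, and insert Lemma A.2 into Lemma A.3. By (6), the square-root term contributes at most $s_k/(2\sigma^2)+C\omega^2\Delta t_k$. So for a constant $C_1$ independent of $k$,

$$\frac{s_k}{\sigma^2}+f_k\le C_1\Big\{K\Delta s_k+K^2\Big(\Delta^2v_k+\frac4n\Delta v_k+n^{-2}\Big)+\ell^{-4}\Delta t_k\Big\}.$$

Taking weighted sums and using $t_k\le nf_k$ gives

$$\frac{\bar s}{\sigma^2}+\bar f+C_1K\lambda's_0\le C_1\big\{K\lambda'\bar s+\ell^{-4}\lambda'n\bar f+2K^2\lambda'^2\big\}.$$

Both $K\lambda'\sigma^2$ and $\ell^{-4}\lambda'n$ tend to zero, so the first two terms on the right are absorbed by the left. Thus

$$s_0\le2K\lambda'\le4\omega\ell^2/p\le p^{-1}\ell^{-8}.$$

Suppose instead $p<\ell^{20}$, so that $\omega\le n^{-\delta/2}$. The second part of Lemma A.3 gives $\bar s\le C\omega\ell^2+\ell^{-30}$. Since $\|U\|^2\ge0$, Lemma A.2 and Cauchy–Schwarz give $\overline{\Delta s}\ge-C\sigma\sqrt\lambda/n$. Therefore

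$$s_0\le\bar s+C\sigma/\sqrt n\le2\ell^{-30}\le p^{-1}\ell^{-8}.\qquad\square$$

### A.2 Proof of Theorem 3.2

Let $z_\sigma(Z)$ be the density of the $Z$-marginal of $\nu_\sigma$ relative to the null law.

**Lemma A.4.** *Suppose $p\ell=o(n)$. Under the null law:*

*(a) $\|z_\sigma-z_{\sigma'}\|\le C\sqrt{p/n}\,|\sigma^2-\sigma'^2|/n$ for $\sigma^2,\sigma'^2\in[1/n,n]$.*

*(b) $|\mathcal W_a|/(p_a|\mathcal W|)\to1$ in $L^2$ whenever $n^{-2}\le a\le p$.*

Let $\sigma_0>\dots>\sigma_J$ be the schedule, so that $J=O(\ell\sqrt p)$. Write $\nu_i,Q_i,z_i$ for the objects at $\sigma_i$. The algorithm starts from $\nu_0$. Markov kernels contract total variation, so its error is at most $\sum_id_{TV}(\nu_{i-1}Q_i^N,\nu_i)$.

The $i$th term equals $(\nu_{i-1}-\nu_i)(Q_i^N\phi)$, where $\phi$ is the indicator of the set on which $\nu_{i-1}Q_i^N$ has the larger density. This $\phi$ is symmetric in the units. Split $Q_i^N\phi=\Phi+\mathbb E_{\nu_i}[\phi\mid Z]$.

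The second part contributes at most $\|z_{i-1}-z_i\|$. By Lemma A.4(a), these contributions sum to $O(\sqrt{p/n})$.

For the first part, $d\nu_{i-1}/d\nu_i$ is a function of $S$ whose second moment under $\nu_i$ is

$$\{1-(\sigma_{i-1}^2/\sigma_i^2-1)^2\}^{-p/2}\le2.$$

By Theorem 3.1 and Cauchy–Schwarz, this part contributes at most $2p^{-1/2}\ell^{-4}$. Summing over $i$ completes the proof. $\square$

### A.3 Proof of Theorem 3.3

Consider one round, averaged over $X$. By the polar decomposition, $Z$ is standard Gaussian, and its centered columns span $V$. Hence $Z'$ is standard Gaussian, and

$$Z=\sqrt{1-\eta}\,Z'+\sqrt\eta\,G,\tag{7}$$

where $G$ is standard Gaussian and independent of $(Z',w)$. The parameter in Step 3 is $\sigma^2=(1+o(1))na/p$ and is at most $n$, so Theorem 3.2 applies.

Let $\mathsf Q$ be the actual law of $(Z,Z',w)$. Let $\mathsf Q^*$ be the law obtained from (7) when $(Z',w)\sim\nu_\sigma$. Under $\mathsf Q^*$ we have $(Z,w)\sim\nu_{\sigma_a}$. Put $p^\star=\mathbb E_{\mathsf Q^*}p_{\rm acc}$.

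**Step 1: The acceptance rate.** Let $u=\log\{M/(n-1-M)\}$, let $u_a$ be its value at $M=a$, and let $I=[u_a-p^{-1/2},u_a]$. By (1), $u-u_a$ is under $\mathsf Q^*$ the logarithm of an $F_{p,n-1-p}$ variable. By Stirling's formula, the density of $u$ is at least $c\sqrt p$ on $I$.

For $u\le u_a$, differentiating (2) gives $0\le\frac{d}{du}\log p_{\rm acc}\le p$. Therefore

$$p^\star\ge c\sqrt p\int_Ip_{\rm acc}\,du\ge c'/\sqrt p.\tag{8}$$

This step uses only $0<a\le p=o(n)$.

**Step 2: The effect of rejection on the error.** Let $\mathcal G=\{|Z'^\top w|^2\le p\sigma_a^2\ell^2\}$. Under both laws, outside a negligible event, $M\le a$ implies

$$|Z^\top w|^2\le\|Z\|_{\rm op}^2|P_Vw|^2\le Cp\sigma_a^2,$$

and also $\eta|G^\top w|^2\le p\sigma_a^2\ell$. By (7), $\mathcal G^c\cap\{M\le a\}$ is negligible under both laws.

Condition on $(Z',w)\in\mathcal G$ and on the projection of $Z$ onto $w^\perp$. Then $S\sim N(m,\eta nI)$ for some $m$ with $|m|^2/(\eta n)\le p\ell^3$. By (1), multiplying $S$ by $e^h$ shifts $u$ by $2h$. The probability that $u$ lies in a given interval of length $2h$ is therefore at most $d_{TV}(S,e^hS)$.

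This scale family has Fisher information $2p+|m|^2/(\eta n)$. Letting $h\to0$ shows that the conditional density of $u$ is at most $C\ell^{3/2}\sqrt p$. To the left of $I$, monotonicity gives $p_{\rm acc}\le\sqrt p\int_Ip_{\rm acc}\,du$. By (8),

$$\mathbb E[p_{\rm acc}\mid Z',w]\le C\ell^{3/2}p^\star\quad\text{on }\mathcal G.$$

The two laws share the conditional law of $Z$ given $(Z',w)$. Theorem 3.2 now gives

$$\|p_{\rm acc}\mathsf Q-p_{\rm acc}\mathsf Q^*\|_1=O(\ell^{-3/2}p^\star).$$

**Step 3: Conditioning on the covariates.** By (2), the $(V,w)$-marginal of $p_{\rm acc}\mathsf Q^*/p^\star$ is the null law conditioned on $M\le a$. Let $q_V(w)$ be the probability that a round outputs $w$ given $X$. It depends on $X$ only through $V$. We have shown that

$$\mathbb E\sum_{w\in\mathcal W}\Big|\frac{q_V(w)}{p^\star}-\frac{\mathbb 1\{w\in\mathcal W_a\}}{p_a|\mathcal W|}\Big|=o(1).$$

Apply Lemma A.4(b) and Markov's inequality. With probability $1-o(1)$ over $X$, a round succeeds with probability $(1+o(1))p^\star$, and its output given success is within $o(1)$ of uniform.

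The rounds are independent given $X$. By (8), their expected number is $O(\sqrt p)$, and each uses $O(N\ell\sqrt p)$ steps. $\square$

### A.4 Proofs of the Results in Section 4

**Proof of Theorem 4.1(i).** By Lemma A.4(b), we may take $(V,w)$ from the null law conditioned on $M\le a$. By (8), this law is at most $C\sqrt p$ times the marginal of $\nu_\sigma$, where $\sigma^2=\sigma_a^2=(1+o(1))\theta p/(2L)\to\infty$. We may therefore work under $\nu_\sigma$ and discard events of probability $o(p^{-1/2})$.

After doing so, $|S|^2=(1+o(1))p\sigma^2$, and all singular values of the centered $Z$ are $(1+o(1))\sqrt n$. In particular, $M(w')=(1+o(1))|Z^\top w'|^2/n$ uniformly in $w'$, and $M(w)=(1+o(1))a$.

Fix a small $\kappa>0$ and let $j=2\lfloor\kappa\sigma^2/2\rfloor$. The constants $C$ below do not depend on $\kappa$. For a set $F$ of $i\le j$ units, put $\kappa_i=i/\sigma^2$ and

$$\tilde Y_F=\sum_{m\in F}(Y_m-S/n)\sim N(0,i(1-i/n)I).$$

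This vector is independent of $S$. Let $G_F\sim N(0,1)$ be its standardized component along $S$.

Since $\log\binom ni\le iL+i\log(ep/i)\le\kappa_i\theta p/2+o(p)$, a union bound gives, simultaneously for all such $F$,

$$G_F^2\le\kappa_i\theta p+o(p),\qquad \big||\tilde Y_F|^2/(ip)-1\big|\le C\sqrt\kappa.\tag{9}$$

Reversing the signs in $F$ changes $S$ to $S_F=(1-2i/n)S-2\tilde Y_F$. Hence

$$x_F:=\frac{|S_F|^2}{|S|^2}=1+4\kappa_i\{1+O(\sqrt\kappa)\}-4G_F\sqrt{\kappa_i/p}+o(1).$$

By (9), $x_F\ge1+4\kappa_i(1-\sqrt\theta-C\sqrt\kappa)-o(1)$. For small $\kappa$, this proves the second claim in (4).

For $i=j$, (9) also gives $x_F=1+O(\kappa)$, so

$$x_F^{-p/4}\le\exp\big(-\kappa p+G_F\sqrt{\kappa p}+C\kappa^{3/2}p\big).$$

The sum of the right side over $F$ has expectation at most $\exp\{-(1-\theta)\kappa p/2+C\kappa^{3/2}p+o(p)\}$. Markov's inequality proves the first claim in (4).

In particular, every $w'$ at distance $j$ has $M(w')\ge e^{4c}M(w)>a$. A switch changes the distance from $w$ by $0$ or $\pm2$, so leaving the ball requires visiting such a $w'$. A chain reversible for $\pi$ and started at $w$ is at $w'$ at any given time with probability at most $\pi(w')/\pi(w)$. Summing over $w'$ and over time proves the remaining claim. $\square$

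**Proof of Theorem 4.1(ii).** By Lemma A.4(a), we may draw $(Z,w)$ from the planted law with variance $1/n$. Then $|S|\le1$ with probability $1-o(1)$. Define $j$ as above from $\sigma^2=\theta\sigma_*^2$. The second bound in (9) still holds, so $|S_F|^2\ge4jp(1-C\sqrt\kappa)$ whenever $|F|=j$.

The stationary law $\pi$ of $Q_\sigma$ given $Z$ therefore satisfies, for small $\kappa$,

$$\sum_{d(w,w')=j}\frac{\pi(w')}{\pi(w)}\le\exp\{\kappa p(\theta/2-2+C\sqrt\kappa+o(1))\}\le e^{-cp}.$$

With probability $1-o(1)$, the chain started at $w$ stays in the ball of radius $j$ for $e^{cp/2}$ steps. That ball has mass at most $1/2$, because $\pi$ is invariant under $w\mapsto-w$. $\square$

**Proof of Corollary 4.2.** For $\theta>1$, apply Theorem 3.1 to $\phi=\mathbb 1\{S_1>0\}$, whose conditional mean given $Z$ is $1/2$.

For $\theta<1$, use the proof of Theorem 4.1(i). At distance $j$, the stationary ratio for $Q_\sigma$ is $e^{-\beta|S|^2(x_F-1)/2}\le x_F^{-p/4}$, so this chain is trapped too. By (9), the angle between $S$ and $S_F$ is $O(\sqrt\kappa)$ throughout the ball. By rotational invariance, $\chi(t)$ is the expected angle between the imbalances at times $0$ and $t$, divided by $\pi$. Take $\kappa$ small. $\square$

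**Proof of Proposition 4.3.** With probability $1-o(1)$, the initial assignment is unacceptable and every switch changes $\sqrt M$ by at most

$$4\max_i|P_Ve_i|=O(\sqrt{\ell/n})=o(\sqrt a).$$

At the first entry into $\mathcal W_a$ we thus have $M/a=1-o(1)$, and PSRSRR stops there with probability $1-o(1)$. On the other hand, Lemma A.4(b) and (1) give $|\mathcal W_{xa}|/|\mathcal W_a|\to x^{p/2}$ in probability for each $x\in(0,1)$. Let $x\uparrow1$. $\square$

### A.5 Proofs of Technical Lemmas

#### A.5.1 Proof of Lemma A.1

We use the following form of the theorem of Anari et al. (2019). Let $\pi$ be a positive distribution on the $m$-subsets of $[n]$. Suppose that for every $(m-2)$-subset $F$, the matrix $(\pi(F\cup\{i,j\})\mathbb 1\{i\ne j\})_{i,j\notin F}$ has at most one positive eigenvalue. Then the down-up walk, which deletes a uniform element and resamples it from $\pi$ conditionally on the rest, has spectral gap at least $1/m$.

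The lemma is this gap bound for $m=n/2$. Put $G_{ij}=\langle u_i,u_j\rangle$. Up to a positive diagonal congruence, the matrices to be checked are principal submatrices of

$$(e^{-4G_{ij}}\mathbb 1\{i\ne j\})_{i,j}=\mathbf 1\mathbf 1^\top-4G-(I-H),$$

where $H_{ii}=4G_{ii}$ and $H_{ij}=e^{-4G_{ij}}-1+4G_{ij}$ for $i\ne j$.

Since $|G_{ij}|\le1/10$, we have $H_{ii}\le0.4$ and $0\le H_{ij}\le12G_{ij}^2$ for $i\ne j$. The row sums of $H$ are below $1$, so $I-H\succeq0$. The displayed matrix is therefore at most $\mathbf 1\mathbf 1^\top$, which verifies the hypothesis. $\square$

#### A.5.2 Proof of Lemma A.2

Given $(S,\mathcal F_k)$, the remaining $Y_i$ are independent standard Gaussian vectors conditioned on their sum. The remaining signs are sampled without replacement, independently of them.

Since $\mathbb E[A+B\mid\mathcal F_{k+1}]=D$, expanding the square gives

$$\|U\|^2=\Delta s_k+2\langle A,D\rangle.$$

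Given $\mathcal F_k$, the vectors $S$ and $Y_{k+1}$ are jointly Gaussian with coordinatewise correlation at most $2\sigma/n$. Both $A$ and $D$ have conditional mean zero, so (G2) proves the first bound.

By symmetry, $B(S,\xi_{k+2})=\mathbb E[\Phi\mid S,\mathcal F_k,\xi_{k+2}]-\Phi_k$. Expanding again gives

$$\|R\|^2=\Delta^2v_k+2\langle B(S,\xi_{k+1}),B(S,\xi_{k+2})\rangle.$$

Given $(S,\mathcal F_k)$, the two signs and the two Gaussian vectors form independent pairs, each with correlation $-1/(n-k-1)$. The conditional expectation operator is a tensor product, so $\xi_{k+1}$ and $\xi_{k+2}$ have maximal correlation $1/(n-k-1)$. This proves the second bound.

Finally, let $m=k+1$ and condition on $Z_1,\dots,Z_m$. Integrating out the other rows shows that $w$ has the law in Lemma A.1, with

$$u_i=Z_i\mathbb 1\{i\le m\}/\sqrt{n-m+1/\beta}.$$

By (G3), the hypothesis of that lemma holds outside a negligible event. The function $\Theta_m$ has conditional mean zero by (5), and it is defined for every sign pattern on the first $m$ units. We may thus bound $\operatorname{Var}(\Theta_m(w)\mid w^I)$ by the mean square deviation from $\Theta_m(w^I)$. Up to a negligible error,

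$$t_k\le t_m\le\sum_{i\le m}\|\Theta_m(w)-\Theta_m(w^i)\|^2=mf_k.\qquad\square$$

#### A.5.3 A Gaussian Inequality

The next lemma is the main tool for Lemma A.3.

**Lemma A.5.** *Let $g,g',g''$ be independent standard Gaussian vectors in $\mathbb R^p$. Let $0<r\le1/2$ and $x^\pm=\sqrt{1-r}\,g\pm\sqrt r\,g'$. For a square-integrable $A$ with Gaussian mean zero, put $\nabla A=A(x^+)-A(x^-)$. Then $4r\|A\|^2\le\|\nabla A\|^2$.*

*Moreover, there are absolute constants $\eta_0,C>0$ with the following property. If an event $\mathcal B$ has conditional probability at most $\eta_0$ given each of $x^+$, $x^-$ and $(g',g'')$, then every square-integrable $\Gamma=\Gamma(g',g'')$ satisfies*

$$\|\nabla A\|^2+\|\Gamma\|^2\le C\big\{\mathbb E[\mathbb 1_{\mathcal B^c}(\nabla A+\Gamma)^2]+|\mathbb E[\Gamma g']|^2\big\}.$$

*Proof.* Write $A=\sum_{j\ge1}A_j$ in Hermite components, and put $\rho=1-2r$. The variables $\nabla A_j$ belong to distinct Gaussian chaoses, and

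$$\|\nabla A_j\|^2=2(1-\rho^j)\|A_j\|^2\ge4r\|A_j\|^2.$$

This proves the first claim.

Next take $\mathcal B=\emptyset$. The conditional expectation $\mathbb E[\nabla A_j\mid g',g'']$ vanishes for even $j$. For odd $j\ge3$, its squared norm is $4r^j\|A_j\|^2\le\frac14\|\nabla A_j\|^2$. Projecting away all functions of $(g',g'')$ gives

$$\|\nabla A+\Gamma\|^2\ge\tfrac34\sum_{j\ge2}\|\nabla A_j\|^2.$$

We also have

$$\|\nabla A_1\|=|\mathbb E[\nabla A\,g']|\le\|\nabla A+\Gamma\|+|\mathbb E[\Gamma g']|,\qquad \|\Gamma\|\le\|\nabla A\|+\|\nabla A+\Gamma\|.$$

Together these prove the inequality for empty $\mathcal B$.

For general $\mathcal B$, it suffices to show that

$$\mathbb E[\mathbb 1_{\mathcal B}(\nabla A+\Gamma)^2]\le C\sqrt{\eta_0}\,(\|\nabla A\|^2+\|\Gamma\|^2),$$

since the right side can be absorbed when $\eta_0$ is small. Clearly $\mathbb E[\mathbb 1_{\mathcal B}\Gamma^2]\le\eta_0\|\Gamma\|^2$.

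Let $\mathcal T$ be the Ornstein–Uhlenbeck operator with correlation $\rho$. Extend $x_0=x^+$ and $x_1=x^-$ to its stationary chain $x_0,x_1,x_2,x_3$. Then

$$-\nabla A=(A-\mathcal T^2A)(x_1)+\mathbb E[A(x_3)-A(x_0)\mid x_0,x_1].$$

The square of the first term has integral over $\mathcal B$ at most $\eta_0\|A-\mathcal T^2A\|^2\le\eta_0\|\nabla A\|^2$.

Given $x_0$, the squared correlation of $x_1$ and $x_3$ is $\rho^4/(1+\rho^2+\rho^4)\le1/3$. Apply Cauchy–Schwarz and (G2) conditionally on $x_0$. The square of the second term then has integral over $\mathcal B$ at most

$$\sqrt{\eta_0}\,\|A(x_3)-A(x_0)\|^2\le3\sqrt{\eta_0}\,\|\nabla A\|^2.\qquad\square$$

#### A.5.4 Proof of Lemma A.3

We condition on $\mathcal F_k$, use conditional norms, and average at the end. The functions $A,B,D,U,R$ are bounded and $K\le n$. Negligible events therefore contribute negligible errors, which we omit because the term $K^2n^{-2}$ absorbs them.

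Let $b=\sum_{i\le k}Y_i$. We may assume $|b|^2\le np\ell^2$ and $|\sum_{i\le k}w_i|\le\ell\sqrt n$. Each value of $(w_{k+1},w_{k+2})$ then has probability $1/4+O(\ell/\sqrt n)$.

**Step 1: Three Gaussian laws.** We have $S\sim N(\mu,\tau^2I)$, where

$$\tau^{-2}=\beta+\frac1{n-k}\in[\sigma^{-2},\sigma^{-2}+n^{-1}],\qquad \mu=\frac{\tau^2b}{n-k}.$$

Put $x=(S-\mu)/\tau$ and $(y_1,y_2)=(Y_{k+1},Y_{k+2})$, and regard functions of $S$ as functions of $x$. Let $\mathsf P$ be the law of $(x,y_1,y_2)$, and let $\gamma$ be the standard Gaussian law.

Under $\mathsf P$ and given $x$, each $y_i$ has mean $(S-b)/(n-k)$. The coordinatewise covariance of $(y_1,y_2)$ is $I_2-\mathbf 1\mathbf 1^\top/(n-k)$. Switching the two units acts by the volume-preserving involution

$$\iota(x,y_1,y_2)=(x-2(y_1+y_2)/\tau,\,-y_1,\,-y_2).$$

In the notation of Lemma A.5, set

$$r=\min\Big\{\frac12,\frac2{\tau^2+2}\Big\},\qquad y_1+y_2=\tau\sqrt r\,g',\qquad y_1-y_2=\sqrt2\,g''.$$

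Let $\mathsf e$ be the resulting law of $(x^+,y_1,y_2)$. It is invariant under $\iota$, which sends $x^+$ to $x^-$.

The log density ratio $\log(d\mathsf P/d\gamma)$ is a linear combination, with bounded coefficients, of

$$p/n,\qquad |y_1+y_2|^2/n,\qquad \langle y_1+y_2,S-b\rangle/n,\qquad |S-b|^2/n^2.$$

Its norm is $O(\ell\sqrt{p/n})$ under each of $\mathsf P,\gamma,\mathsf e$. By (G1), outside a set negligible under all three laws,

$$d\mathsf P/d\gamma=1+O(\ell^{-3}).\tag{10}$$

**Step 2: The cost of a switch.** Let $\Lambda_0=\log(d\mathsf e/d\gamma)$. For $i=1,2$, let $\Lambda_i$ be the corresponding log density ratio for the marginal $(x,y_i)$. With $z=2/\tau^2$, the Gaussian relative entropy formula gives

$$\mathbb E_{\mathsf e}\Lambda_0=\frac p2\cdot\begin{cases}2\log(1+z)-z/(1+z),&z\le1,\\ \log(4z)+1/(2z)-1,&z\ge1.\end{cases}$$

In both cases this is at most $pz/2\le p/\sigma^2+1$. The $x$-marginals of $\mathsf e$ and $\gamma$ agree. Superadditivity of relative entropy given $x$, together with symmetry, therefore gives

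$$\mathbb E_{\mathsf e}\Lambda_i\le\frac p{2\sigma^2}+1,\qquad i=1,2.$$

Each of $\Lambda_0,\Lambda_1,\Lambda_2$ is a constant plus a sum, over the $p$ coordinates, of one quadratic form in $(g,g',g'')$ with coefficients $O(\sqrt r)$. Indeed,

$$\Lambda_0=\text{const}+\tfrac12(|x^+|^2-|g|^2-|g'|^2)+\tfrac14\tau^2r|g'|^2.$$

For $i=1,2$, the coordinatewise covariance matrix of $(x^+,y_i)$ has diagonal $(1,\frac12+\frac14\tau^2r)$, off-diagonal entry $\tau r/2$, and determinant at least $1/2$.

As $r\to0$, the same formulas give the leading terms. They are $\langle g,y_i\rangle/\tau$ for $\Lambda_i$, $i=1,2$, and $\langle g,y_1+y_2\rangle/\tau$ for $\Lambda_0$. The remaining quadratic forms have coefficients $O(r)$.

Call a point *good* if both it and its image under $\iota$ satisfy

$$e^{\Lambda_0}\le K^2,\qquad e^{\Lambda_1},e^{\Lambda_2}\le K,\qquad d\mathsf P/d\gamma\ge1/2.$$

**Step 3: Using the Dirichlet form.** Fix $(w_{k+1},w_{k+2})=(1,-1)$, and let $\alpha$ be the Metropolis acceptance probability of their switch. As densities, $\alpha\mathsf P=\min\{\mathsf P,\mathsf P\circ\iota\}$. Thus $\mathsf e\le2K^2\alpha\mathsf P$ on the good set.

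Use a prime on $\Phi$ and $\Phi_{k+2}$ for their values after the switch, and put

$$\mathcal D=\mathbb E[\alpha(\Phi-\Phi')^2;\ w_{k+1}=1,\ w_{k+2}=-1\mid\mathcal F_k].$$

By symmetry and (5), $\mathbb E\mathcal D\le4n^{-2}$.

The conditional law of $\xi_{k+3},\dots,\xi_n$ given $(S,\mathcal F_{k+2})$ depends only on their sum, which the switch preserves. Jensen's inequality therefore gives

$$\mathbb E_{\mathsf e}[\mathbb 1_{\rm good}(\Phi_{k+2}-\Phi_{k+2}')^2]\le CK^2\mathcal D.$$

Put $H(y)=D(1,y)-D(-1,-y)$ and $\Gamma=H(y_1)-H(-y_2)$. From the decomposition

$$\Phi_{k+2}=\Theta_k+A+D(\xi_{k+1})+D(\xi_{k+2})+U(S,\xi_{k+1})+U(S,\xi_{k+2})+R,$$

the difference $\Phi_{k+2}-\Phi'_{k+2}$ equals $\nabla A+\Gamma$ plus four signed values of $U$ and two of $R$.

Each $U$-term depends on $x^\pm$ and only one $y_i$. By the bound on $\Lambda_i$, the invariance of $\mathsf e$ and (10), its square has integral at most $CK\|U\|^2$ over the good set. Likewise, each $R$-term contributes at most $CK^2\|R\|^2$. Hence

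$$\mathbb E_{\mathsf e}[\mathbb 1_{\rm good}(\nabla A+\Gamma)^2]\le C\{K\|U\|^2+K^2(\|R\|^2+\mathcal D)\}.\tag{11}$$

The same argument proves (11) with $(\Gamma,U)$ replaced by $(0,B)$.

**Step 4: The case $p<\ell^{20}$.** By Step 2 and (G1), the $\mathsf e$-probability of not being good is at most $C\exp(-cL/\sqrt{pr})$. Here $L\ge\ell/2$ and $pr\le Cp/\sigma^2\le CL$.

This probability is at most $Ce^{-c\sqrt\ell}$, and it is negligible if $\sigma^2\ge\ell^{22}$. Its product with $1+\sigma^2$ is thus $o(\ell^{-30})$. Combine the second form of (11) with the bound $\|A\|^2\le C(1+\sigma^2)\mathbb E_{\mathsf e}(\nabla A)^2$ from Lemma A.5. Averaging over $\mathcal F_k$ proves the second assertion.

**Step 5: The case $p\ge\ell^{20}$.** Now $r\sqrt p=O(\ell^{-9})$. By (G1), the $O(r)$ forms in Step 2 stay within $1$ of their means outside a negligible set. Define

$$\mathcal B=\Big\{\max_i|\langle g,y_i\rangle|>\frac{\tau\delta L}3,\quad \max_i|y_i|^2\le2p,\quad \max_\pm\big||x^\pm|^2-p\big|\le2\ell^2\sqrt p\Big\}.$$

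Outside $\mathcal B$ and a negligible set, every point is good.

Given $(g',g'')$, the variable $\langle g,y_i\rangle$ has second moment $|y_i|^2$. Given $x^\pm$, it has mean $O(\sqrt r)(|x^\pm|^2-p)$ and variance $O(p+|x^\pm|^2)$. By Chebyshev's inequality, all three conditional probabilities of $\mathcal B$ are at most

$$Cp/(\tau^2L^2)\le C/L\to0.$$

So Lemma A.5 applies, and it remains to bound $\mathbb E_{\mathsf e}[\Gamma g']$.

Averaging over the exchangeable units $k+1,\dots,n$ gives two exact identities:

$$\mathbb E[Dw_{k+1}\mid\mathcal F_k]=0,\qquad \mathbb E[DY_{k+1}\mid\mathcal F_k]=\frac{\mathbb E[AS\mid\mathcal F_k]}{n-k}.\tag{12}$$

Here we used that $\sum_{i>k}w_i$ is $\mathcal F_k$-measurable and that $\sum_{i>k}Y_i=S-b$. The second vector in (12) has length at most $2\sigma\|A\|/n$.

The $(y_1,y_2)$-marginal of $\mathsf e$ has log density ratio to $\gamma$ of norm $O(r\sqrt p)$. By (G1), this ratio is $1+O(\ell^{-3})$ outside a negligible set. Using this and (10), we may pass to standard Gaussian vectors and a fair sign. By Cauchy–Schwarz in each unit direction, doing so changes the left sides of (12), and $\mathbb E_{\mathsf e}[\Gamma g']$, by $O(\ell^{-3}\|D\|)$.

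Under the standard law with a fair sign $w$,

$$\mathbb EH=2\mathbb E[Dw],\qquad \mathbb E[\Gamma(y_1+y_2)]=4\mathbb E[Dy],\qquad \mathbb E\Gamma^2=2\operatorname{Var}H.$$

Consequently,

$$|\mathbb E_{\mathsf e}[\Gamma g']|\le C(\ell^{-3}\|D\|+\sigma\|A\|/n)$$

and

$$\|D(\xi_{k+1})-D(-\xi_{k+1})\|^2\le C(\mathbb E_{\mathsf e}\Gamma^2+\ell^{-6}\|D\|^2).$$

Lemma A.5 and (11) now yield

$$\frac{\|A\|^2}{\sigma^2}+\|D(\xi_{k+1})-D(-\xi_{k+1})\|^2\le C\Big\{K\|U\|^2+K^2(\|R\|^2+\mathcal D)+\ell^{-6}\|D\|^2+\frac{\sigma^2\|A\|^2}{n^2}\Big\}.$$

The last term is absorbed because $\sigma^2=o(n)$. Averaging over $\mathcal F_k$ proves the first assertion. $\square$

#### A.5.5 Proof of Lemma A.4

Let $q=\langle w,w'\rangle/n$ for independent uniform assignments. It is hypergeometric on a lattice of spacing $4/n$. By Stirling's formula, its mass function $P$ satisfies:

- $P(q)=(1+o(1))\frac4n\sqrt{\frac n{2\pi}}e^{-nq^2/2}$ for $|q|\le n^{-1/3}$;
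- $P(q)\le Cn^{-1/2}e^{-nq^2/2}$ for $|q|\le1/2$;
- $\mathbb P(|q|>1/2)\le e^{-cn}$.

*(a)* Put $\vartheta=1-\sigma^2/n$ and $\vartheta'=1-\sigma'^2/n$. Gaussian integration gives

$$\mathbb E[z_\sigma z_{\sigma'}]=\mathbb E(1-\vartheta\vartheta'q^2)^{-p/2}.$$

The mixed derivative in $\vartheta$ and $\vartheta'$ is at most

$$C\,\mathbb E\big[(pq^2+p^2q^4)(1-\vartheta\vartheta'q^2)^{-p/2-2}\big]\le Cp/n+n^{O(p)}e^{-cn}\le C'p/n.$$

Integrating it over the square $[\vartheta,\vartheta']^2$ proves (a).

*(b)* By rotational invariance, we may fix $V$ and replace the normalized assignments by independent uniform unit vectors $u,u'\in\mathbf 1^\perp$, conditioned on $\langle u,u'\rangle=q$. Let

$$\rho_0(q)=(1+o(1))\sqrt{n/2\pi}\,(1-q^2)^{(n-4)/2}$$

be the density of $\langle u,u'\rangle$. Let $\rho_a$ be its density given that both vectors are acceptable. By Bayes' rule and continuity, two assignments with overlap $|q|\le1/2$ are both acceptable with probability $p_a^2\rho_a(q)/\rho_0(q)$. Since $1/p_a=n^{O(p)}$ by (1),

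$$\mathbb E\Big(\frac{|\mathcal W_a|}{p_a|\mathcal W|}\Big)^2\le\sum_{|q|\le1/2}P(q)\frac{\rho_a(q)}{\rho_0(q)}+o(1).$$

Condition on the acceptable lengths $|P_Vu|$ and $|P_Vu'|$. Then $\langle u,u'\rangle=\alpha U_p+\alpha'U_{n-1-p}$, where $0\le\alpha\le p/(n-1)$ and $1-p/(n-1)\le\alpha'\le1$. Here $U_d$ is a coordinate of a uniform unit vector in $\mathbb R^d$, and the two such variables are independent.

Thus $\rho_a$ is a mixture of unimodal densities, each bounded by

$$C\sqrt n\exp\{-(n-p-4)(q-\alpha U_p)^2/2\}.$$

Unimodality gives $\frac4n\sum_q\rho_a(q)\le1+O(n^{-1/2})$. Hence the terms with $|q|\le n^{-1/3}$ sum to at most $1+o(1)$.

The bound $\mathbb Ee^{sU_p}\le e^{s^2/(2p)}$ gives $\rho_a(q)\le C\sqrt n\,e^{-(n-2p-4)q^2/2}$. Also $P(q)/\rho_0(q)\le Ce^{nq^2/6}$ for $|q|\le1/2$. The remaining terms therefore sum to $o(1)$.

The normalized count has mean $1$ and second moment $1+o(1)$, which proves (b). $\square$

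## B Additional Related Work

### B.1 Sampling Balanced Assignments

Given $Z$, the planted law is an Ising model with a negative semidefinite interaction of rank $p$. Mikulincer and Sohn (2025) prove rapid mixing for Ising models with one large negative eigenvalue. Guo, Spielman and Zhang (2026) use Lorentzian polynomials to obtain a spectral gap criterion that allows arbitrary rank, and apply it to vector balancing. Lemma A.1 is a simple argument of the same kind, based on Anari et al. (2019), and we use it only at weak coupling. These are worst-start guarantees, so by Theorem 4.1(ii) no result of that kind can hold for our chain below $4\sigma_*^2$.

Coordinatewise balance constraints lead to the symmetric binary perceptron. Perkins and Xu (2021) study its frozen solutions, and El Alaoui and Gamarnik (2024) prove barriers for classes of samplers. Our proof of Theorem 4.1 follows the planted first-moment approach of that literature.

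### B.2 Annealing Without Rapid Mixing

Huang et al. (2024) analyze annealing through weak Poincaré inequalities, and Liu et al. (2024) draw conclusions from a small Dirichlet form when a chain has not mixed. He et al. (2026) study annealing through the cost of transporting mass along the path of target laws. For the Sherrington–Kirkpatrick model, sampling has been extended to the whole high-temperature phase (Du et al., 2026; Hou, Liu and Yu, 2026).

The telescoping argument in Section A.2 is standard in this line of work. Transferring results from a planted law goes back at least to Achlioptas and Coja-Oghlan (2008). The new ingredient here is Theorem 3.1, which bounds only the correlation of slow functions with the imbalance and does so down to the freezing threshold.
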